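\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\wh}{\widehat}

\title{A Short Consistency Proof for an Estimator of\\ Principal Stratum Causal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a randomized trial records an early response and a long-term outcome, one may ask how much the treatment helps those who would respond to it. Tan, Abberbock, Rastogi and Tang estimate this effect by fitting a logistic model for a counterfactual response by least squares. Their consistency proof uses the implicit function theorem and a general theorem on extremum estimators. We replace these by the definition of the derivative and the triangle inequality. The statement needs care. As printed, its hypotheses contradict each other. With the natural correction, it holds for minimization near the true parameter, but an example shows that it can fail for unrestricted minimization. Our argument covers the local statement and every closed parameter set on which convergence of the inputs guarantees consistency. If the covariate has at least four levels, this includes the whole parameter space, apart from a null set of outcome probabilities.
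\end{abstract}

\section{Introduction}\label{s:intro}

A neoadjuvant cancer trial learns whether a patient has a pathological complete response years before it learns about survival. Responders in the two arms are selected by different treatments, so a causal comparison has to fix one group of patients, for instance those who would respond to the new treatment. Membership of this group is partly hidden in the control arm. \citet{tan2022} model it by a logistic regression with parameter $\beta\in\R^3$, estimate $\beta$ by least squares, and substitute the result into a formula for the causal effect $\theta$. Their main result, Theorem~3 of that paper, asserts that both estimates are consistent.

Here we give a shorter proof by working with the length of the residual vector instead of its square. Let $H$ and $H_n$ be the population and sample residual vectors. They differ everywhere by at most a number $\varepsilon_n\pto0$, and $H(\beta)=0$. If $\wh\beta$ minimizes $\|H_n\|$ over a small ball about $\beta$, then
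\[
\kappa\|\wh\beta-\beta\|\le\|H(\wh\beta)\|\le\|H_n(\wh\beta)\|+\varepsilon_n
\le\|H_n(\beta)\|+\varepsilon_n\le2\varepsilon_n ,
\]
where $\kappa>0$ comes from the rank condition. This line proves consistency of $\wh\beta$ and bounds its error. Only the first inequality depends on the set over which one minimizes.

It matters which statement is being proved. The printed rank condition concerns the squared residuals and never holds at a root, so the printed theorem is true vacuously. The intended condition evidently concerns the residuals themselves. With that correction and with minimization over all of $\R^3$, the theorem is false, and we give a counterexample. We prove its full conclusion in three cases: near $\beta$ under the corrected rank condition; on every compact set with a single root; and on all of $\R^3$ for almost all outcome probabilities when the covariate has four or more levels. They are instances of one condition, which we also show to be necessary.

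Section~\ref{s:related} reviews earlier work, and Section~\ref{s:frame} fixes the setting. Section~\ref{s:main} gives the identification lemmas, the estimators and the theorem. Section~\ref{s:example} presents the counterexample, and Section~\ref{s:discuss} discusses what remains open. The replacement for the original proof consists of Lemma~\ref{l:local} and Appendix~\ref{a:proof}. The other appendices concern unrestricted minimization.

\section{Related Work}\label{s:related}

\citet{frangakis2002} introduce principal stratification. \citet{gilbert2003} and \citet{shepherd2006} describe stratum membership by logistic models and treat the coefficient of the outcome as a sensitivity parameter. \citet{tan2022} estimate that coefficient from the data; their work also forms Chapter~2 of \citet{tanthesis}. We take from them the setting, the estimators and the elementary bound \eqref{e:unif}. Their proof obtains a locally unique root from the implicit function theorem, establishes uniform convergence of the sum of squares, and applies Proposition~7.1 of \citet{hayashi2000}. That proposition requires a unique optimum over a compact parameter set, which local uniqueness supplies only if the set is small.

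The ideas in our shorter proof are classical. Comparing a fitted point with the truth through the triangle inequality is the minimum distance argument of \citet{wolfowitz1957}. \citet{rothenberg1971} relates rank conditions to local identification. The separation condition used below appears for multinomial models in \citet{birch1964} and for general criteria in \citet[Theorem~5.7]{vaart1998}. We claim no new general method, and we invoke none of these theorems.

Our two results on unrestricted minimization also have precedents. \citet{mcmanus1992} and \citet{sontag2002} obtain generic identification by counting dimensions; for a version at one fixed parameter value, see \citet[Proposition~2.5]{pointed}. We need such a count for a specific model, including parameters that escape to infinity. We describe those limits in the way one describes the closure of a discrete exponential family \citep{barndorff1978}. \citet{miao2016} use symmetric outcome distributions to show that logistic models for missingness can be unidentified. Our counterexample uses a symmetry of this kind and also satisfies the rank condition.

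\section{The Principal Stratification Framework}\label{s:frame}

\subsection{Setting for a Randomized Trial}

Subjects are independent and identically distributed. Each has a covariate $X\in\Gamma=\{0,\ldots,K\}$, binary potential responses $S(0)\le S(1)$, and binary potential outcomes $Y(0),Y(1)$. The assignment $Z\in\{0,1\}$ is independent of all these, with $0<\Pr(Z=1)<1$. We observe $\{Z,X,S(Z),Y(Z)\}$ for $n$ subjects. The target is
\[
\theta=\mathbb E\{Y(1)-Y(0)\mid S(1)=1\}.
\]
We take $\Pr\{S(0)=0,X=x\}>0$ for every $x$, so that the following are defined:
\begin{align*}
G_L(x)&=\Pr\{S(1)=1\mid S(0)=0,X=x\},\\
G_R(x,y)&=\Pr\{Y(0)=y\mid S(0)=0,X=x\}.
\end{align*}

\subsection{A Model for the Counterfactual Response}

Write $\sigma(t)=1/(1+e^{-t})$ and $G_M(x,y;\gamma)=\sigma(\gamma_0+\gamma_1y+\gamma_2x)$ for $\gamma\in\R^3$. We reserve $\beta$ for the true parameter of the model
\begin{equation}\label{e:model}
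\Pr\{S(1)=1\mid S(0)=0,Y(0)=y,X=x\}=G_M(x,y;\beta).
\end{equation}
Since $G_M>0$, we have $\Pr\{S(1)=1\}>0$. Define the residuals
\[
h_x(\gamma)=G_L(x)-\sum_{y=0}^1G_M(x,y;\gamma)G_R(x,y),\qquad H=(h_0,\ldots,h_K)^T.
\]
Given estimates $\wh G_L$ and $\wh G_R$, let $H_n$ be the same vector computed from them. All norms are Euclidean.

\section{The Proposed Argument}\label{s:main}

\subsection{Key Assumptions}

In this notation, the hypotheses of \citet[Theorem~3]{tan2022} are:
\begin{itemize}
\item[(a)] $H(\beta)=0$;
\item[(b)] the Jacobian of $(h_0^2,\ldots,h_K^2)^T$ at $\beta$ has rank at least $3$;
\item[(c)] $\wh G_L(x)\pto G_L(x)$ and $\wh G_R(x,y)\pto G_R(x,y)$ for all $x,y$.
\end{itemize}
Under (a), $\nabla(h_x^2)(\beta)=2h_x(\beta)\nabla h_x(\beta)=0$, so the matrix in (b) is zero. This proves the theorem as printed, for the empty reason that no model satisfies it. Lemma~1 of the same paper uses the meaningful condition
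\begin{itemize}
\item[(b$'$)] the Jacobian $J$ of $H$ at $\beta$ has rank $3$.
\end{itemize}
Reading (b) as nonsingularity of the Hessian of $\|H\|^2$ leads to the same condition, because that Hessian equals $2J^TJ$ at $\beta$.

\subsection{Identification of Model Parameters}

For a set $B\subseteq\R^3$ containing $\beta$, put
\[
\eta(\delta)=\inf\{\|H(\gamma)\|:\gamma\in B,\ \|\gamma-\beta\|\ge\delta\},\qquad \inf\emptyset=\infty .
\]
We say that $\beta$ is \emph{separated in $B$} if $\eta(\delta)>0$ for all $\delta>0$.

\begin{lemma}\label{l:local}
Under (a) and (b$'$), there are $r,\kappa>0$ such that
\begin{equation}\label{e:lower}
\|H(\gamma)\|\ge\kappa\|\gamma-\beta\|\qquad\text{whenever }\|\gamma-\beta\|\le r.
\end{equation}
In particular, $\beta$ is separated in this ball.
\end{lemma}

\begin{proof}
Let $2\kappa>0$ be the smallest singular value of $J$. By differentiability and (a), there is $r>0$ such that $\|H(\gamma)-J(\gamma-\beta)\|\le\kappa\|\gamma-\beta\|$ for $\|\gamma-\beta\|\le r$. Since $\|J(\gamma-\beta)\|\ge2\kappa\|\gamma-\beta\|$, the claim follows.
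\end{proof}

The next lemma is needed only for $B=\R^3$. Write $b_x=G_R(x,1)$ and $b=(b_0,\ldots,b_K)$. Under (a), the function $H$ is determined by $\beta$ and $b$.

\begin{lemma}\label{l:global}
Let $K\ge3$. For each $\beta\in\R^3$ there is a Lebesgue null set $N_\beta\subset\R^{K+1}$ such that, under (a), $\beta$ is separated in $\R^3$ whenever $b\notin N_\beta$.
\end{lemma}

Appendix~\ref{a:global} proves Lemma~\ref{l:global}.

\subsection{Estimators of Model Parameters and Causal Estimands}\label{s:est}

Let $\wh\beta$ be any measurable choice of a minimizer of $Q_n=\|H_n\|^2$ over $B$, with an arbitrary value if there is no minimizer. Set
\begin{align*}
\pi_x&=\Pr(X=x),& q_j(x)&=\Pr\{S(j)=1\mid X=x\},\\
\mu&=\Pr\{Y(1)=1\mid S(1)=1\},& c_x&=\Pr\{Y(0)=1\mid S(0)=1,X=x\},
\end{align*}
with $c_x=0$ if $q_0(x)=0$. Split the event $\{Y(0)=1,S(1)=1\}$ according to $X$ and $S(0)$. Monotonicity and \eqref{e:model} give
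\begin{equation}\label{e:theta}
\theta=\mu-\frac{\sum_x\pi_x\big[q_0(x)c_x+\{1-q_0(x)\}G_R(x,1)G_M(x,1;\beta)\big]}{\sum_x\pi_xq_1(x)} .
\end{equation}

Let $\wh\pi_x$ be the sample frequency of $X=x$. Let $\wh q_j(x)$, $\wh\mu$ and $\wh c_x$ be the corresponding sample proportions in arms $j$, $1$ and $0$, with $0/0=0$. To respect monotonicity, \citet{tan2022} use $\widetilde q_j(x)=\wh q_j(x)$ if $\wh q_0(x)\le\wh q_1(x)$, and otherwise set both $\widetilde q_j(x)$ to the response rate at level $x$ pooled over the arms. Their estimate $\wh\theta$ is \eqref{e:theta} evaluated at $(\wh\mu,\wh\pi,\widetilde q,\wh c,\wh G_R,\wh\beta)$. They take $\wh G_L=(\widetilde q_1-\widetilde q_0)/(1-\widetilde q_0)$ and let $\wh G_R$ be the sample proportion in the control arm, but we use only (c).

\subsection{Consistency of the Estimators}

\begin{theorem}\label{t:main}
Assume (a) and (c), and let $B\subseteq\R^3$ be a closed set containing $\beta$. If $\beta$ is separated in $B$, then $Q_n$ attains its minimum over $B$ with probability tending to one, and
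\[
\wh\beta\pto\beta,\qquad\wh\theta\pto\theta .
\]
In particular, these conclusions hold in each of the following cases:
\begin{itemize}
\item[(i)] (b$'$) holds and $B$ lies in the ball of Lemma~\ref{l:local};
\item[(ii)] $B$ is compact and $\beta$ is the only zero of $H$ in $B$;
\item[(iii)] $B=\R^3$, $K\ge3$ and $b\notin N_\beta$.
\end{itemize}
Conversely, if $\beta$ is not separated in $B$, there are inputs $\wh G_L,\wh G_R$ satisfying (c) for which a sequence of minimizers stays away from $\beta$.
\end{theorem}

Appendix~\ref{a:proof} proves Theorem~\ref{t:main}. Case (i) is what the rank condition provides. When $B$ is the whole ball, $\wh\beta$ is interior with probability tending to one, and is then a local minimizer of the unrestricted criterion. Case (ii) covers every parameter set to which the proposition cited in the original proof applies. Case (iii) is the unrestricted estimator.

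\section{Two Trials with the Same Observed Data}\label{s:example}

The rank condition alone does not allow $B=\R^3$, however many levels the covariate has.

\begin{proposition}\label{p:example}
For every $K\ge2$, there are two distributions satisfying the assumptions of Section~\ref{s:frame} and conditions (a), (b$'$) and (c), with the same law of the observed data, different values of $\beta$, and nonzero values of $\theta$ of opposite sign. Hence no estimator of $\beta$ or of $\theta$ is consistent under both.
\end{proposition}

To construct them, let $X,Z,S(0),Y(0),Y(1)$ be independent, with $X$ uniform on $\Gamma$ and the others fair coins. Given these variables, set $S(1)=1$ if $S(0)=1$, and otherwise draw $S(1)$ from \eqref{e:model}. The two parameters are
\[
\beta=(\log3)(-1,1,1),\qquad \beta'=(\log3)(0,-1,1).
\]
For $K=2$, the causal effects are $-13/386$ and $13/386$. Appendix~\ref{a:example} contains the verification.

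\section{Discussion and Future Work}\label{s:discuss}

Consistency in this problem rests on one observation: a parameter that fits the sample at least as well as the truth has population residual of length at most $2\varepsilon_n$. Under (b$'$) and separation, \eqref{e:lower} also gives $\|\wh\beta-\beta\|\le2\varepsilon_n/\kappa$ with probability tending to one, so $\wh\beta$ inherits the convergence rate of the inputs. The proof uses only convergence of the estimated probabilities. It therefore applies to censored outcomes whenever the Kaplan--Meier estimates substituted for them are consistent.

The simulations and the application of \citet{tan2022} have $K=3$, the smallest value covered by case (iii). That case does not certify a particular vector $b$, and Proposition~\ref{p:example} shows that exceptions exist. We have not checked separation for their numerical settings. A usable description of $N_\beta$, and inference that remains valid near it, are left for future work.

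\begin{thebibliography}{99}

\bibitem[arXiv:2612.47474(2027)]{pointed}
When can one identify $r$ parameters with $r+1$ experiments in which the first $r$ are predetermined? Preprint, arXiv:2612.47474, 2027.

\bibitem[Barndorff-Nielsen(1978)]{barndorff1978}
O.~Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.

\bibitem[Birch(1964)]{birch1964}
M.~W. Birch. A new proof of the Pearson--Fisher theorem. \emph{Annals of Mathematical Statistics}, 35(2):817--824, 1964.

\bibitem[Frangakis and Rubin(2002)]{frangakis2002}
C.~E. Frangakis and D.~B. Rubin. Principal stratification in causal inference. \emph{Biometrics}, 58(1):21--29, 2002.

\bibitem[Gilbert et~al.(2003)]{gilbert2003}
P.~B. Gilbert, R.~J. Bosch, and M.~G. Hudgens. Sensitivity analysis for the assessment of causal vaccine effects on viral load in HIV vaccine trials. \emph{Biometrics}, 59(3):531--541, 2003.

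\bibitem[Hayashi(2000)]{hayashi2000}
F.~Hayashi. \emph{Econometrics}. Princeton University Press, 2000.

\bibitem[McManus(1992)]{mcmanus1992}
D.~A. McManus. How common is identification in parametric models? \emph{Journal of Econometrics}, 53:5--23, 1992.

\bibitem[Miao et~al.(2016)]{miao2016}
W.~Miao, P.~Ding, and Z.~Geng. Identifiability of normal and normal mixture models with nonignorable missing data. \emph{Journal of the American Statistical Association}, 111(516):1673--1683, 2016. arXiv:1509.03860.

\bibitem[Rothenberg(1971)]{rothenberg1971}
T.~J. Rothenberg. Identification in parametric models. \emph{Econometrica}, 39(3):577--591, 1971.

\bibitem[Shepherd et~al.(2006)]{shepherd2006}
B.~E. Shepherd, P.~B. Gilbert, Y.~Jemiai, and A.~Rotnitzky. Sensitivity analyses comparing outcomes only existing in a subset selected post-randomization, conditional on covariates, with application to HIV vaccine trials. \emph{Biometrics}, 62(2):332--342, 2006.

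\bibitem[Sontag(2002)]{sontag2002}
E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 12:553--583, 2002. arXiv:math/0111135.

\bibitem[Tan(2022)]{tanthesis}
X.~Tan. \emph{Causal Inference under Data Restrictions}. PhD thesis, University of Pittsburgh, 2022. arXiv:2301.08788.

\bibitem[Tan et~al.(2022)]{tan2022}
X.~Tan, J.~Abberbock, P.~Rastogi, and G.~Tang. Identifying principal stratum causal effects conditional on a post-treatment intermediate response. In \emph{Proceedings of the First Conference on Causal Learning and Reasoning}, 2022. arXiv:2103.04175.

\bibitem[van~der Vaart(1998)]{vaart1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wolfowitz(1957)]{wolfowitz1957}
J.~Wolfowitz. The minimum distance method. \emph{Annals of Mathematical Statistics}, 28(1):75--88, 1957.

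\end{thebibliography}

\appendix

\section{Proof of Identification on the Whole Parameter Space}\label{a:global}

\begin{proof}[Proof of Lemma~\ref{l:global}]
Write $\lambda_{xy}(\gamma)=\gamma_0+\gamma_1y+\gamma_2x$, and extend $\sigma$ by $\sigma(-\infty)=0$ and $\sigma(\infty)=1$. Suppose that separation fails for $b$. Then some sequence $\gamma^{(k)}$ stays away from $\beta$ and has $H(\gamma^{(k)})\to0$. Pass to a subsequence along which every $\lambda_{xy}(\gamma^{(k)})$ has a limit $\ell_{xy}\in[-\infty,\infty]$, and put $d_{xy}=\sigma(\ell_{xy})-\sigma\{\lambda_{xy}(\beta)\}$. By (a),
\begin{equation}\label{e:mix}
(1-b_x)d_{x0}+b_xd_{x1}=0,\qquad x\in\Gamma .
\end{equation}

We claim that $d_{x0}\ne d_{x1}$ for every $x$. If equality held at one level, both numbers would vanish there by \eqref{e:mix}. Subtracting the two logits at that level would give $\gamma^{(k)}_1\to\beta_1$. At every level we would then have $\ell_{x1}=\ell_{x0}+\beta_1$, so $d_{x0}$ and $d_{x1}$ would be both positive, both negative or both zero. Equation \eqref{e:mix} permits only the last option. All the logits would thus converge to those of $\beta$, forcing $\gamma^{(k)}\to\beta$, a contradiction. Hence
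\begin{equation}\label{e:b}
b_x=\frac{d_{x0}}{d_{x0}-d_{x1}},\qquad x\in\Gamma .
\end{equation}

Record which $\ell_{xy}$ are finite, which are $+\infty$ and which are $-\infty$. There are finitely many such patterns. The range of a linear map on $\R^3$ is closed, so there is a single $\gamma\in\R^3$ with $\ell_{xy}=\lambda_{xy}(\gamma)$ for all the finite entries. For a fixed pattern, each $d_{xy}$ is therefore a smooth function of $\gamma$ that does not involve $b$. The right side of \eqref{e:b} then defines a smooth map into $\R^{K+1}$ from the open subset of $\R^3$ where no denominator vanishes. Since $K+1>3$, its image has measure zero. Take $N_\beta$ to be the union of these finitely many images.
\end{proof}

\section{Proof of Consistency}\label{a:proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{The parameter.} By (c),
\[
\varepsilon_n:=\sum_x\Big\{|\wh G_L(x)-G_L(x)|+\sum_y|\wh G_R(x,y)-G_R(x,y)|\Big\}\pto0 .
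\]
Since $0\le G_M\le1$,
\begin{equation}\label{e:unif}
\|H_n(\gamma)-H(\gamma)\|\le\varepsilon_n\qquad\text{for all }\gamma\in\R^3 .
\end{equation}
Every point of the nonempty closed set $C_n=\{\gamma\in B:Q_n(\gamma)\le Q_n(\beta)\}$ therefore satisfies
\[
\|H(\gamma)\|\le\|H_n(\gamma)\|+\varepsilon_n\le\|H_n(\beta)\|+\varepsilon_n\le2\varepsilon_n ,
\]
where the last step uses (a). Fix $\delta>0$. With probability tending to one, $2\varepsilon_n<\eta(\delta)$, and then $C_n$ lies within distance $\delta$ of $\beta$. On that event $C_n$ is compact, so $Q_n$ has a minimizer over $B$, and every minimizer is within $\delta$ of $\beta$. Thus $\wh\beta\pto\beta$.

\emph{The causal effect.} Formula \eqref{e:theta} is continuous in its arguments, as its denominator is $\Pr\{S(1)=1\}>0$. The sample proportions converge to their targets by randomization and the law of large numbers. (If $q_0(x)=0$, then $\wh c_x=c_x=0$ almost surely by our conventions.) Pooling preserves convergence: when it occurs, the pooled rate $\bar q$ lies between $\wh q_1$ and $\wh q_0$, and $q_0\le q_1$ gives
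\[
\wh q_1-q_1\le\bar q-q_1\le\bar q-q_0\le\wh q_0-q_0 .
\]
Hence $\wh\theta\pto\theta$.

\emph{The three cases.} Separation holds in (i) by Lemma~\ref{l:local} and in (iii) by Lemma~\ref{l:global}. In (ii), $\eta(\delta)$ is the infimum of a positive continuous function over a compact set, and so is positive.

\emph{The converse.} If $\eta(\delta)=0$, choose $\gamma^{(n)}\in B$ with $\|\gamma^{(n)}-\beta\|\ge\delta$ and $H(\gamma^{(n)})\to0$. The probabilities $\wh G_R=G_R$ and $\wh G_L(x)=\sum_yG_M(x,y;\gamma^{(n)})G_R(x,y)$ satisfy (c) and give $Q_n(\gamma^{(n)})=0$.
\end{proof}

\section{Calculations for the Two Trials}\label{a:example}

\begin{proof}[Proof of Proposition~\ref{p:example}]
Put $g_{xy}=G_M(x,y;\beta)=\sigma\{(x+y-1)\log3\}$. Then $G_M(x,y;\beta')=g_{x,1-y}$, so passing from $\beta$ to $\beta'$ exchanges $g_{x0}$ and $g_{x1}$. Both distributions satisfy (a) by the law of total probability. The estimates of Section~\ref{s:est} satisfy (c) by the law of large numbers, since here $q_0(x)=1/2<q_1(x)$.

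\emph{Observed data.} The law of the control arm does not involve the parameter. In the treatment arm, $Y(1)$ is a fair coin independent of $\{X,S(1)\}$, and
\[
\Pr\{S(1)=1\mid X=x\}=(2+g_{x0}+g_{x1})/4
\]
is unchanged by the exchange.

\emph{Rank.} Let $s_{xy}=g_{xy}(1-g_{xy})$ and $w_x=s_{x1}/(s_{x0}+s_{x1})$. Row $x$ of the Jacobian at $\beta$ is $-\tfrac12(s_{x0}+s_{x1})(1,w_x,x)$. For $x=0,1,2$,
\[
(g_{x0})=\big(\tfrac14,\tfrac12,\tfrac34\big),\qquad
(g_{x1})=\big(\tfrac12,\tfrac34,\tfrac9{10}\big),\qquad
(w_x)=\big(\tfrac47,\tfrac37,\tfrac{12}{37}\big).
\]
These three rows are independent because $w_0-2w_1+w_2=10/259\ne0$. At $\beta'$, each $w_x$ becomes $1-w_x$, which only changes the sign of this number. Thus (b$'$) holds for both distributions.

\emph{Causal effects.} Under $\beta$, we have $\mu=1/2$ and $\Pr\{Y(0)=y,S(1)=1\mid X=x\}=(1+g_{xy})/4$. Therefore
\[
\theta=\frac12-\frac{\sum_x(1+g_{x1})}{\sum_x(2+g_{x0}+g_{x1})}
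=\frac{\sum_x(g_{x0}-g_{x1})}{2\sum_x(2+g_{x0}+g_{x1})}<0 .
\]
The exchange reverses the sign. For $K=2$, $\sum_xg_{x0}=3/2$ and $\sum_xg_{x1}=43/20$, which gives $\theta=-13/386$. An estimator has the same distribution in the two trials, so it cannot converge in probability to different limits in them.
\end{proof}

\end{document}
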